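# Differential Privacy of Input Perturbation: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

In input perturbation, contributors add Gaussian noise to their own examples, and a database minimizes the resulting quadratic risk. The main theorem of Fukuchi, Tran and Sakuma (2017) states that the minimizer is $(\epsilon,\delta)$-differentially private. We show that this statement is false as printed, so it cannot be proved at full strength. We then give a short proof of a corrected theorem for the unchanged algorithm. Above an explicit sample size, the model is $(\epsilon,\delta)$-private when one example is zeroed out, and $(\epsilon+\log(1+\epsilon/2),\delta)$-private when one example is replaced. Some condition on the sample size is necessary, and the replacement constant is optimal as $\delta\to0$. The proof uses a substitution in one real variable and chi-squared tail bounds. We also prove the $O(1/n)$ excess risk bound.

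## 1 Introduction

Differential privacy (Dwork et al., 2006) limits what a published model reveals about any one training example. The classical mechanisms for private empirical risk minimization (ERM) are run by a database that sees the raw data. Fukuchi, Tran and Sakuma (2017), henceforth FTS, proposed that the contributors add the noise themselves. Their Theorem 1 asserts that the learned model then has the same privacy parameters as under objective perturbation.

The purpose of this paper is a simple proof of that guarantee. The statement first needs two corrections, which are summarized in Table 1.

**Table 1.** Model privacy of the FTS algorithm run with parameters $(\epsilon,\delta)$.

| Neighbors | Sample size | Guarantee | Status |
|---|---|---|---|
| either kind | as in FTS | $(\epsilon,\delta)$ | false (Proposition 1) |
| replacement | large | $(\epsilon,\delta)$ | false (Proposition 2) |
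| either kind | any | $(\epsilon^*,\delta)$, see (3) | Theorem 1(a) |
| zero-out | as in (4) | $(\epsilon,\delta)$ | Theorem 1(b) |
| replacement | as in (4) | $(\epsilon+\log(1+\epsilon/2),\delta)$ | Theorem 1(b), sharp |

**Related Work.** Chaudhuri et al. (2011) analyzed objective perturbation by matching the noise vectors that give the same output on two databases and comparing Jacobian determinants. Kifer et al. (2012) introduced the Gaussian version. They handled constraints by smooth approximations and a limit theorem for privacy, a route still followed in recent work (Cortild and Cartis, 2026). The FTS argument, the only earlier one we know for this algorithm, is a reduction to that theorem.

Redberg et al. (2023) and Agarwal et al. (2023) observed that the Gaussian analysis overlooks the dependence of the gradient on the noise. For generalized linear models this is repaired by confining the gradient to a fixed low-dimensional subspace. We borrow that device and the matching of noise vectors. Leverage scores enter the privacy loss in Redberg and Wang (2021). Comparing both databases with their common part is also used by Watkins and Arora (2026).

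**Our Contribution.** For a quadratic loss, inserting one example's rank-one term moves the noise vector along parallel lines, by an increasing map on each line. This holds under any convex constraint. A one-variable substitution therefore replaces the determinants, the smooth approximations and the limit theorem. The slope of the map is controlled by a single chi-squared variable, so no eigenvalue estimate is needed. No privacy theorem is cited, and the whole privacy proof consists of Appendices A and B.

## 2 Problem Definition and Preliminary

Let $\mathcal W\subseteq\mathbb R^d$ be nonempty, closed and convex, with $\|w\|\le\eta$ on $\mathcal W$. A database $D=(z_1,\dots,z_n)$ has empirical risk $J(w;D)=\frac1n\sum_i\ell(w,z_i)$. As in FTS, $\|\nabla\ell\|\le\zeta$ and $\|\nabla^2\ell\|\le\lambda$ on $\mathcal W$. Throughout, $\epsilon>0$, $0<\delta<1$ and
$$L=\log(4/\delta)>1 .$$

**Model privacy.** Two databases are *replacement neighbors* if they differ in at most one position. This is the relation defined in FTS. They are *zero-out neighbors* if, in addition, one of them has in that position the *null example*, whose loss is identically zero. This is the usual version of adding or removing an example when $n$ is public (Ponomareva et al., 2023).

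**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-*private* for a neighbor relation if
$$\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$$
for all neighbors $D,D'$ and all Borel sets $S$.

**Utility.** The excess risk of $w$ is $J(w;D)-J(\hat w;D)$, where $\hat w$ minimizes $J(\cdot;D)$ on $\mathcal W$.

**Tail bounds.** Beyond textbook facts, we use only the following bounds of Laurent and Massart (2000, Lemma 1). For $Y\sim\chi^2_\nu$ and $t>0$,
$$\Pr[Y\ge\nu+2\sqrt{\nu t}+2t]\le e^{-t},\qquad \Pr[Y\le\nu-2\sqrt{\nu t}]\le e^{-t}.\tag{1}$$

## 3 Input Perturbation

### 3.1 Loss Function

Each example $z$ determines vectors $q,p\in\mathbb R^d$ and a scalar $s$ with
$$\ell(w,z)=\tfrac12(q^Tw)^2-p^Tw+s .$$
Thus $\|q\|^2\le\lambda$ and $\|qq^Tw-p\|\le\zeta$ on $\mathcal W$. The scalar plays no role, so we identify $z$ with $(q,p)$.

### 3.2 Input Perturbation Method

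Algorithms 1 and 2 of FTS amount to two steps.

1. Contributor $i$ draws independent $u_i\sim\mathcal N(0,\frac{\sigma_u^2}nI)$ and $r_i\sim\mathcal N(0,\frac{\sigma_b^2}nI)$, and submits $\tilde q_i=q_i+u_i$ and $\tilde p_i=p_i-r_i$.
2. The database publishes
$$w^{in}=\arg\min_{w\in\mathcal W}\ \sum_i\Big(\tfrac12(\tilde q_i^Tw)^2-\tilde p_i^Tw\Big)+\tfrac\mu2\|w\|^2 .$$

The parameters are $\mu=\Delta-2\lambda/\epsilon>0$ and
$$\sigma_b^2=\frac{\zeta^2(8L+4\epsilon)}{\epsilon^2},\qquad
\sigma_u\ge\sigma_{\min}=\frac{\sqrt{2d}\,a\lambda+\sqrt{2da^2\lambda^2+\frac{2\lambda}\epsilon(1-2a)}}{1-2a},\tag{2}$$
where $a=\sqrt{L/n}<1/2$. We need only two properties of $\sigma_{\min}$: it satisfies $\sigma_{\min}^2\ge2\lambda/\epsilon$, and $\sigma_{\min}^2=2\lambda/\epsilon+O(n^{-1/2})$ as $n\to\infty$.

Let $Q$ and $U$ be the matrices with rows $q_i^T$ and $u_i^T$. Put $P=\sum_ip_i$ and $b=-\sum_ir_i$. Then $\sum_i\tilde p_i=P+b$, and $b\sim\mathcal N(0,\sigma_b^2I)$ is independent of $U$. We write $\phi$ for the density of $b$.

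### 3.3 Privacy of Input Perturbation

Set
$$\rho=\sqrt{\frac{d+L}n},\qquad R=\sqrt5\,\sigma_u\rho,\qquad m=\mu+\sigma_u^2\max\{0,1-4\rho\},\qquad c=\frac{4\sqrt\lambda\,\eta R}\zeta .$$
In the proof, $R$ bounds one contributor's noise $\|u_i\|$. The number $m$ is the curvature supplied by the regularizer and the other contributors, and $c\zeta$ is the extra gradient change caused by $u_i$.

**Theorem 1.** *Let $\mu,\sigma_u>0$ and let $\sigma_b$ be as in (2). Put $k=1$ for zero-out neighbors and $k=2$ for replacement neighbors.*

*(a) For all $n$ and $d$, the output $w^{in}$ is $(\epsilon^*,\delta)$-private, where*
$$\epsilon^*=\log\Big(1+\frac{(\sqrt\lambda+R)^2}m\Big)+\frac\epsilon2\Big(1+\frac c2\Big)\Big(k-\frac k{5L}+\frac{3c}2\Big).\tag{3}$$

*(b) Suppose that $\sigma_u^2\ge2\lambda/\epsilon$ and*
$$n\ge(160L)^2K(d+L),\qquad K=\max\Big\{1,\ \frac{\sigma_u^2}\lambda,\ \frac{\sigma_u^2\lambda\eta^2}{\zeta^2}\Big\}.\tag{4}$$
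*Then $\epsilon^*\le k\epsilon/2+\log(1+\epsilon/2)$. In particular, $w^{in}$ is $(\epsilon,\delta)$-private for zero-out neighbors and $(3\epsilon/2,\delta)$-private for replacement neighbors.*

For a fixed problem and $\sigma_u=\sigma_{\min}$, condition (4) holds for all large $n$.

The proof conditions on $U$ and expresses both outputs through the minimizer built from the $n-1$ shared examples. The first lemma performs this change of variables.

**Lemma 1.** *Let $H$ be symmetric positive definite. Let $w_q(y)$ minimize $\frac12w^T(H+qq^T)w-y^Tw$ over $\mathcal W$, and define $T_qx=x+qq^Tw_0(x)$. Then $w_q(T_qx)=w_0(x)$, and every Borel function $f\ge0$ satisfies*
$$\int f(T_qx)\,dx\ \le\ \int f(y)\,dy\ \le\ (1+q^TH^{-1}q)\int f(T_qx)\,dx .$$

The second lemma bounds the factor $q^TH^{-1}q$, whatever the shared examples are. It rests on the standard relation between inverse Gram matrices and distances to subspaces (see, e.g., Tao and Vu, 2010).

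**Lemma 2.** *Let $A$ be a fixed $N\times d$ matrix with $N>d$, and let $G$ have independent $\mathcal N(0,\sigma^2)$ entries. Put $H=\mu I+(A+G)^T(A+G)$. For each fixed unit vector $e$, the variable $1/(e^TH^{-1}e)$ stochastically dominates $\mu+\sigma^2\chi^2_{N-d}$.*

The lemmas are proved in Appendix A and the theorem in Appendix B.

### 3.4 Utility Analysis

Lemma 2 also yields the expected excess risk directly.

**Theorem 2.** *Let $\mu,\sigma_u,\sigma_b>0$, $\Lambda=\mu+\sigma_u^2$ and $n\ge4d+4$. Then*
$$\mathbb E\big[J(w^{in};D)-J(\hat w;D)\big]\le\frac{3d\sigma_b^2}{n\Lambda}+\frac{\Lambda\|\hat w\|^2}n+\frac{3d\lambda\sigma_u^2\|\hat w\|^2}{n\Lambda}+\frac{4\eta^2d^2\sigma_u^2}{n^2}.\tag{5}$$

Take the choices of FTS, namely $\sigma_u=\sigma_{\min}$ and $\Delta=\Theta\big(\zeta\sqrt{d\log(1/\delta)}/(\epsilon\|\hat w\|)\big)$. Then $\Lambda=\Delta+O(n^{-1/2})$, so (5) is $O(1/n)$.

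As in their proof, treat $8L+4\epsilon$ as $O(\log(1/\delta))$ and discard terms of order $n^{-3/2}$. The first two terms of (5) then give the bound of their Theorem 2,
$$O\Big(\frac{\zeta\|\hat w\|\sqrt{d\log(1/\delta)}}{\epsilon n}\Big).\tag{6}$$

Since $\sigma_b^2\ge4\zeta^2/\epsilon$, the third term is absorbed into the first whenever $\lambda\|\hat w\|=O(\zeta)$. This holds if $\mathcal W$ is the ball $\|w\|\le\eta$ and $\lambda=\sup\|q\|^2$, because comparing the gradients at $\pm\eta q/\|q\|$ gives $\lambda\eta\le\zeta$. For general $\mathcal W$ the third term is necessary (Proposition 3).

### 3.5 Balancing Sample Size and Noise

Changing two scalar parameters recovers the full conclusion claimed by FTS, with no condition on the sample size.

**Corollary 1.** *Let $n$, $d$ and $\sigma_u>0$ be arbitrary. Take $\mu\ge4(\sqrt\lambda+R)^2/\epsilon$. Compute $\sigma_b$ from (2) with $\epsilon/2$ in place of $\epsilon$ and $\max\{\zeta,16\sqrt\lambda\,\eta R\}$ in place of $\zeta$. Then $w^{in}$ is $(\epsilon,\delta)$-private for replacement neighbors.*

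*Proof.* With these substitutions $c\le1/4$, so (3) is at most $\frac\epsilon4+\frac\epsilon4\cdot\frac98\cdot\frac{19}8<\epsilon$. ∎

For bounded $\sigma_u$ we have $R\to0$. For large $n$ the change therefore at most doubles $\sigma_b$, and with the least permitted $\mu$ the excess risk remains $O(1/n)$.

## 4 Counterexamples

The FTS argument breaks in three places.

- It bounds $\|Q\|_F$ by $\sqrt d\,\lambda$, although $\|Q\|_F$ can equal $\sqrt{n\lambda}$.
- It uses $w^T(U^TU+U^TQ+Q^TU)w/\|w\|^2$ as a regularization constant, although this quotient depends on $w$ and on the private data.
- Its $\sigma_b$ allows for a gradient change of $\zeta$, whereas a replacement can change the gradient by $2\zeta$.

The statements themselves also fail. In the following propositions, $\sigma_u$ is any admissible choice with $\sigma_u^2\to2\lambda/\epsilon$ as $n\to\infty$. The proofs are in Appendix D.

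**Proposition 1 (a condition on $n$ is necessary).** *Fix $\epsilon$, $\delta$, $\lambda=\zeta=1$ and $\Delta>2/\epsilon$. For any $\epsilon'<\infty$ and $\delta'<1$ there is a dimension $d$ with the following property. For every large $n$, some instance with $\eta^2=2n$ makes $w^{in}$ violate $(\epsilon',\delta')$-privacy under both neighbor relations.*

**Proposition 2 (the replacement constant is sharp).** *Let $\epsilon'<\epsilon+\log(1+\epsilon/2)$. There are an instance with $\mathcal W=[-1,1]$ and an admissible $\Delta$ such that, for every small enough $\delta$ and all large $n$, the output $w^{in}$ is not $(\epsilon',\delta)$-private for replacement neighbors.*

Each of these propositions refutes Theorem 1 of FTS.

**Proposition 3 (the third term of (5) is necessary).** *For each $d\ge2$ there are instances with arbitrarily large $n$, and with $\Delta$ of the prescribed order, whose expected excess risk is $\Omega(d^2/n)$ while (6) is $O(d/n)$.*

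## 5 Conclusion

Input perturbation has the privacy guarantee intended for it once the sample is large relative to the problem. For replacement neighbors, its privacy parameter is $\epsilon+\log(1+\epsilon/2)$ rather than $\epsilon$. Both guarantees follow from a monotone substitution along lines and chi-squared tails. We do not claim that the threshold (4) is optimal.

## References

- N. Agarwal, S. Kale, K. Singh, A. Thakurta. Differentially private and lazy online convex optimization. COLT, 2023.
- K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. JMLR 12, 2011.
- D. Cortild, C. Cartis. Quadratic objective perturbation: curvature-based differential privacy. arXiv:2605.05905, 2026.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- K. Fukuchi, Q. K. Tran, J. Sakuma. Differentially private empirical risk minimization with input perturbation. arXiv:1710.07425, 2017.
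- D. Kifer, A. Smith, A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. COLT, 2012.
- B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist. 28, 2000.
- N. Ponomareva et al. How to DP-fy ML: a practical guide to machine learning with differential privacy. arXiv:2303.00654, 2023.
- R. Redberg, A. Koskela, Y.-X. Wang. Improving the privacy and practicality of objective perturbation for differentially private linear learners. NeurIPS, 2023.
- R. Redberg, Y.-X. Wang. Privately publishable per-instance privacy. NeurIPS, 2021.
- T. Tao, V. Vu. Random matrices: universality of ESDs and the circular law. Ann. Probab. 38, 2010.
- A. Watkins, R. Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716, 2026.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* A point $w\in\mathcal W$ minimizes a differentiable convex function $F$ on $\mathcal W$ if and only if
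$$\nabla F(w)^T(w'-w)\ge0\quad\text{for all }w'\in\mathcal W.\tag{7}$$
The objectives defining $w_0(x)$ and $w_q(T_qx)$ have the same gradient at $w_0(x)$. Hence $w_q(T_qx)=w_0(x)$.

For the integrals, assume $q\ne0$ and put $\kappa=q^TH^{-1}q$. Let $h=w_0(x')-w_0(x)$. Adding the inequalities (7) for $x$ and $x'$ gives $h^THh\le(x'-x)^Th$. In particular, $w_0$ is continuous. For $x'=x+tq$ with $t>0$, we get $q^Th\ge0$ and, by Cauchy–Schwarz,
$$(q^Th)^2\le\kappa\,h^THh\le\kappa t\,q^Th .$$
Thus $0\le q^Th\le\kappa t$.

Now $T_q(x+tq)=x+\psi(t)q$, where $\psi(t)=t+q^Tw_0(x+tq)$. All difference quotients of $\psi$ lie in $[1,1+\kappa]$, so $\psi$ is an increasing bi-Lipschitz bijection of $\mathbb R$. Substituting $\psi$ proves both inequalities on each line parallel to $q$. Fubini's theorem completes the proof. ∎

*Proof of Lemma 2.* By Cauchy–Schwarz,
$$1/(e^TH^{-1}e)=\min\{x^THx:\ e^Tx=1\}.$$
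Any such $x$ has $\|x\|\ge1$ and $(A+G)x\in Ge+E$, where $E$ is the span of $Ae$ and $(A+G)(e^\perp)$. The minimum is therefore at least $\mu+\operatorname{dist}(Ge,E)^2$.

The space $E$ has dimension at most $d$. It depends only on the restriction of $G$ to $e^\perp$, so it is independent of $Ge\sim\mathcal N(0,\sigma^2I_N)$. Given $E$, the squared distance is $\sigma^2$ times a chi-squared variable with at least $N-d$ degrees of freedom. ∎

## Appendix B: Proof of Theorem 1

Let $D$ and $D'$ differ in their first examples $z=(q,p)$ and $z'=(q',p')$. Use the same $U$ for both, and write
$$u=u_1,\qquad\tilde q=q+u,\qquad\tilde q'=q'+u,\qquad H=\mu I+\sum_{i\ge2}\tilde q_i\tilde q_i^T .$$
Denote the two summands of (3) by $\epsilon_1$ and $\epsilon_2$. Note that $e^{-L}=\delta/4$ and $e^{-2L}\le\delta/16$.

**Step 1: the noise $U$.** We claim that, with probability at least $1-\delta/8$,
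$$\|u\|\le R\qquad\text{and}\qquad\tilde q^TH^{-1}\tilde q\le\|\tilde q\|^2/m.\tag{8}$$
The first bound fails with probability at most $e^{-2L}$, by (1) and $d+2\sqrt{2dL}+4L\le5(d+L)$.

The second bound is immediate if $\rho\ge1/4$, since then $m=\mu$. Otherwise, condition on $u$ and apply Lemma 2 with $N=n-1$. By (1), outside an event of probability at most $e^{-2L}$,
$$\chi^2_{n-1-d}\ \ge\ n-(d+L)-2\sqrt{2nL}\ \ge\ n(1-\rho^2-2\sqrt2\rho)\ \ge\ n(1-4\rho).$$
This proves the claim. From now on fix $U$ satisfying (8), so that $1+\tilde q^TH^{-1}\tilde q\le e^{\epsilon_1}$.

**Step 2: the noise $b$.** At $w\in\mathcal W$, the gradients of the two perturbed objectives differ by
$$v(w)=(\tilde q'\tilde q'^Tw-p')-(\tilde q\tilde q^Tw-p)=v_1+v_2+v_3,$$
where
$$v_1=\nabla\ell(w,z'),\qquad v_2=-\nabla\ell(w,z),\qquad v_3=u(q'-q)^Tw+(q'-q)u^Tw .$$
We have $\|v_j\|\le c_j\zeta$, with $c_1,c_2\in\{0,1\}$, $c_1+c_2=k$ and $c_3=c$. Whatever $w$ is, the three vectors lie respectively in the fixed subspaces
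$$\operatorname{span}(q',p'),\qquad\operatorname{span}(q,p),\qquad\operatorname{span}(u,q'-q).$$

Let $2\sigma_b^2X_j$ be the squared length of the projection of $b$ onto the $j$-th subspace. Each subspace has dimension at most two, so $\Pr[X_j>t]\le e^{-t}$. Since $e^{2/5}<3/2$, the set
$$B=\{b:\ X_1\le L-\tfrac25,\ \ X_2\le L-\tfrac25,\ \ X_3\le2L\}$$
satisfies $\Pr[b\notin B]\le3e^{-L}+e^{-2L}\le13\delta/16$.

Put $\theta=\zeta/\sigma_b$. By AM–GM and the definition of $\sigma_b$, every $X\ge0$ satisfies
$$\theta\sqrt{2X}+\theta^2\le\frac{\epsilon X}{4L}+\frac{2L+\epsilon}\epsilon\,\theta^2=\frac\epsilon4\Big(1+\frac XL\Big).$$
Hence, for all $b\in B$ and all $w\in\mathcal W$, with $v=v(w)$,
$$\begin{aligned}
\log\frac{\phi(b)}{\phi(b+v)}=\frac{b^Tv}{\sigma_b^2}+\frac{\|v\|^2}{2\sigma_b^2}
&\le\sum_jc_j\Big(\theta\sqrt{2X_j}+\frac{k+c}2\,\theta^2\Big)\\
&\le\Big(1+\frac c2\Big)\frac\epsilon4\sum_jc_j\Big(1+\frac{X_j}L\Big)\le\epsilon_2 .
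\end{aligned}\tag{9}$$

**Step 3: substitution.** In the notation of Lemma 1, the two outputs are $w_{\tilde q}(P+b)$ and $w_{\tilde q'}(P'+b)$, where $P'=P-p+p'$. Moreover,
$$T_{\tilde q'}x-P'=(T_{\tilde q}x-P)+v(w_0(x)).$$
Apply the upper bound of Lemma 1, then (9), then the lower bound of Lemma 1:
$$\begin{aligned}
\Pr\big[w_{\tilde q}(P+b)\in S,\ b\in B\big]
&\le e^{\epsilon_1}\int\mathbf 1_S(w_0(x))\,(\mathbf 1_B\phi)(T_{\tilde q}x-P)\,dx\\
&\le e^{\epsilon_1+\epsilon_2}\int\mathbf 1_S(w_0(x))\,\phi(T_{\tilde q'}x-P')\,dx\\
&\le e^{\epsilon_1+\epsilon_2}\Pr\big[w_{\tilde q'}(P'+b)\in S\big].
\end{aligned}$$
Now average over $U$. The discarded events have total probability at most $\delta/8+13\delta/16<\delta$. This proves (a).

**Step 4: the constants.** Under (4), $\tau=\rho\sqrt K$ is at most $1/(160L)$. We have
$$R\le\sqrt{5\lambda}\,\tau,\qquad c\le9\tau,\qquad m\ge\frac{2\lambda}\epsilon(1-4\tau).$$
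Since $\tau<1/160$, we also have $(1+\sqrt5\tau)^2\le(1+9\tau)(1-4\tau)$. Hence
$$\epsilon_1\le\log\Big(1+\frac\epsilon2(1+9\tau)\Big)\le\log\Big(1+\frac\epsilon2\Big)+\frac\epsilon2\cdot9\tau .$$
The last factor in (3) is at most $k-\frac1{5L}+13.5\tau\le2$. Multiplying it by $1+c/2$ adds at most $9\tau$, so
$$\epsilon_2\le\frac\epsilon2\Big(k-\frac1{5L}+22.5\tau\Big).$$
As $31.5\tau\le1/(5L)$, part (b) follows. ∎

## Appendix C: Proof of Theorem 2

Fix a $d$-dimensional subspace of $\mathbb R^n$ containing the columns of $Q$. Let $V$ be obtained by projecting the columns of $U$ orthogonally onto it. Then $V$ and $U-V$ are independent. Put
$$M=Q+V,\qquad H=\mu I+(U-V)^T(U-V).$$
By Pythagoras, $w^{in}$ minimizes $\frac12\|Mw\|^2+\frac12w^THw-(P+b)^Tw$ on $\mathcal W$.

Let $h=w^{in}-\hat w$, $g=Q^TQ\hat w-P$ and $\xi=b-V^TQ\hat w-H\hat w$. Condition (7) at $\hat w$ gives $g^Th\ge0$. At $w^{in}$ it gives
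$$g^Th+\|Mh\|^2+h^THh\le\xi^Th-(V\hat w)^TMh .$$
By AM–GM, the right side is at most
$$\tfrac12\big(\xi^TH^{-1}\xi+h^THh+\|V\hat w\|^2+\|Mh\|^2\big).$$
Thus $2g^Th+\|Mh\|^2\le\xi^TH^{-1}\xi+\|V\hat w\|^2$. Using $\frac12\|Qh\|^2\le\|Mh\|^2+\|Vh\|^2$ and $\|h\|\le2\eta$, we obtain
$$n\big(J(w^{in};D)-J(\hat w;D)\big)=g^Th+\tfrac12\|Qh\|^2\le\xi^TH^{-1}\xi+\|V\hat w\|^2+4\eta^2\|V\|_F^2.\tag{10}$$

The vector $b-V^TQ\hat w$ is a centered Gaussian independent of $H$. Its covariance is $(\sigma_b^2+\sigma_u^2\|Q\hat w\|^2/n)I$, and $\|Q\hat w\|^2\le n\lambda\|\hat w\|^2$. Also,
$$\mathbb E\big[\hat w^TH\hat w+\|V\hat w\|^2\big]=\mu\|\hat w\|^2+\mathbb E\|U\hat w\|^2=\Lambda\|\hat w\|^2,\qquad \mathbb E\|V\|_F^2=\frac{d^2\sigma_u^2}n .$$
The right side of (10) therefore has expectation at most
$$\big(\sigma_b^2+\lambda\sigma_u^2\|\hat w\|^2\big)\,\mathbb E\operatorname{tr}H^{-1}+\Lambda\|\hat w\|^2+\frac{4\eta^2d^2\sigma_u^2}n .$$

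Finally, apply Lemma 2 with $A=0$ and $N=n-d$. Since $\mathbb E[1/\chi^2_{n-2d}]=1/(n-2d-2)\le2/n$,
$$\mathbb E\operatorname{tr}H^{-1}\le d\min\{1/\mu,\ 2/\sigma_u^2\}\le3d/\Lambda .$$
This gives (5). ∎

## Appendix D: Proofs of Propositions 1–3

In Propositions 1 and 3, the first coordinate of $w$ is constant on $\mathcal W$. Write $w=(\alpha,x)$, and write $Q+U=[\,y\ \ G\,]$ with first column $y$. Let $\bar b$ be $b$ without its first coordinate. The algorithm then minimizes
$$\tfrac12x^T(G^TG+\mu I)x+(\alpha G^Ty-\bar b)^Tx,\tag{11}$$
because in both constructions every $p_i$ is a multiple of $e_1$.

*Proof of Proposition 1.* Take $\mathcal W=\{\sqrt n\}\times\{x:\|x\|\le\sqrt n\}$. Allow two examples, the null example and $z=(e_1,\sqrt n\,e_1)$. Both gradients vanish on $\mathcal W$, so the assumptions hold with $\lambda=\zeta=1$. For $j\in\{0,1\}$, let $D_j$ consist of $j$ copies of $z$ and $n-j$ null examples. These databases are neighbors in both senses.

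Fix $d$ and let $n\to\infty$. In probability, $G^TG+\mu I\to\Delta I$ and $\|y\|^2\to j+2/\epsilon$. Given $y$, the linear coefficient in (11) has law $\mathcal N(0,(\sigma_u^2\|y\|^2+\sigma_b^2)I)$. The unconstrained minimizer therefore converges in law to
$$\mathcal N(0,s_j^2I_{d-1}),\qquad s_j^2=\frac1{\Delta^2}\Big(\sigma_b^2+\frac2\epsilon\Big(j+\frac2\epsilon\Big)\Big).$$
It satisfies $\|x\|\le\sqrt n$ with probability tending to one, so the constrained minimizer has the same limit.

The variances $s_0^2<s_1^2$ do not depend on $d$. Let
$$S=\big\{\|x\|^2>(d-1)(s_0^2+s_1^2)/2\big\}.$$
By the law of large numbers, as $d\to\infty$ the limiting probability of $S$ tends to $1$ under $D_1$ and to $0$ under $D_0$. Choosing first $d$ and then $n$ large violates $(\epsilon',\delta')$-privacy. ∎

Deleting $z$ from $D_1$ gives the same limit law as $D_0$. The example thus also applies if neighbors are defined by deletion.

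*Proof of Proposition 2.* Choose $\Delta>2/\epsilon$, $A>0$ and $\beta\in(0,1)$ such that
$$\epsilon'':=\log(1+1/\Delta)+\frac{\beta\epsilon A}{A+1}>\epsilon' .$$
Allow all examples $(q,p)\in\{0,1\}\times[-A,A]$, so that $\lambda=1$ and $\zeta=A+1$. Put $C=\beta\sigma_b\sqrt{2L}$. Let the first examples of $D$ and $D'$ be $(1,A)$ and $(0,-A)$. Let all other examples be $(0,-C/(n-1))$, which is allowed for large $n$.

As $n\to\infty$, the unconstrained minimizers converge in law to $(A-C+b)/(\Delta+1)$ and $(-A-C+b)/\Delta$. Their densities are
$$f_D(w)=(\Delta+1)\,\phi\big((\Delta+1)w+C-A\big),\qquad f_{D'}(w)=\Delta\,\phi(\Delta w+C+A).$$
Hence
$$\log\frac{f_D(w)}{f_{D'}(w)}=\log\Big(1+\frac1\Delta\Big)+\frac{(2A-w)\big(2C+(2\Delta+1)w\big)}{2\sigma_b^2}.$$

Let $S=(-1,0)$. As $\delta\to0$, we have $\sigma_b\to\infty$ and $C/\sigma_b^2\to\beta\epsilon/(2\zeta)$. The log-ratio therefore converges uniformly on $S$ to a function that is at least $\epsilon''$. Moreover, $\int_Sf_{D'}=e^{-\beta^2L+o(L)}$, so $\delta=4e^{-L}=o(\int_Sf_{D'})$. For every small enough $\delta$, it follows that
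$$\int_Sf_D>e^{\epsilon'}\int_Sf_{D'}+\delta .$$
The output lies in $S$ exactly when the unconstrained minimizer does. The strict inequality thus holds for the output probabilities for all large $n$. ∎

*Proof of Proposition 3.* Take $\lambda=\zeta=\epsilon=1$, $\delta=1/2$, $\Delta=3$ and
$$\mathcal W=\{\sqrt d\}\times[-\sqrt d,\sqrt d\,]^{d-1}.$$
Let $n=2(d-1)N$ with $N\ge\sqrt d$. Use $n/2$ copies of $(e_1,\sqrt d\,e_1)$ and, for each $j\ge2$, $N$ copies of $(e_j/\sqrt N,0)$. These examples satisfy the assumptions. We have $\hat w=\sqrt d\,e_1$, so $\Delta$ has the prescribed order and (6) is $O(d/n)$. The excess risk equals $\|x\|^2/(2n)$.

As $N\to\infty$, we have $G^TG+\mu I\to4I$ and $\sigma_u^2\|y\|^2/n\to1$ in probability. The noiseless part of $G$ contributes an $\mathcal N(0,\sigma_u^2I/n)$ vector to $G^Ty$, which vanishes in the limit. So the linear coefficient in (11) converges in law to $\mathcal N(0,(d+\sigma_b^2)I)$.

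By continuity of the minimizer, each coordinate of $x$ converges in law to an $\mathcal N(0,(d+\sigma_b^2)/16)$ variable clipped to $[-\sqrt d,\sqrt d\,]$. With $Z\sim\mathcal N(0,1)$, boundedness gives
$$\lim_{N\to\infty}\mathbb E\|x\|^2\ \ge\ d(d-1)\,\mathbb E\min\{Z^2/16,\,1\}=\Omega(d^2).$$
The expected excess risk is therefore $\Omega(d^2/n)$. ∎
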